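# A Short Proof of Corrected Link-Based Equilibrium Conditions under Nonlinear Road Pricing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a toll is nonlinear in the distance driven inside a tolling area, the cost of a path is not a sum of link costs. Theorem 5.2 of Lawphongpanich and Yin (2012a) states that user equilibrium can still be characterized on links. It assumes that travel times are positive, that the toll is the larger of two nondecreasing linear functions of which at least one has a nonnegative intercept, and that a path-generation problem has no duality gap.

The "if" half of that theorem is false as printed, and we give two counterexamples. Under the same assumptions, we prove the "only if" half as printed and the "if" half after adding linear inequalities on node potentials. The amended conditions hold exactly when the link flows can be decomposed into paths and every decomposition is an equilibrium. The proof consists of a classical lemma on potentials, flow decomposition, and a sum along a path.

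## EXECUTIVE SUMMARY

Under the assumptions above, this report establishes the following:

- The printed conditions are necessary for equilibrium (Theorem 3.2(a)) but not sufficient (Chapter 4).
- Two additions make them necessary and sufficient for every decomposition to be an equilibrium (Theorem 3.2(c)). For two-part pricing, one addition is enough (Corollary 3.3).
- Equilibrium of a single decomposition has an exact test with one condition on paths (Theorem 3.2(a) and (b)). Deciding whether some decomposition passes it is NP-hard (Appendix).

## CHAPTER 1: INTRODUCTION

A road toll is nonlinear when it is not a fixed multiple of the distance driven. Access fees, minimum charges, and surcharges for heavy use are all examples. Under such tolls, user equilibrium (UE) is naturally a condition on paths. Because a network can have exponentially many paths, conditions on links are preferable whenever they are available.

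For additive costs, link-based conditions go back to Beckmann et al. (1956). Gabriel and Bernstein (1997) treat nonadditive costs through a complementarity problem on paths. Maruyama and Sumalee (2007) study area-based pricing, and Florian and Morosan (2014) give a network model for capped distance-based tolls. The work closest to ours is the report of Lawphongpanich and Yin (2012a), henceforth LY. Its main result, Theorem 5.2, gives link-based conditions for piecewise linear tolls. The argument there uses a lemma on Lagrangian subproblems, total unimodularity, linear programming duality, and a separate treatment of four classes of paths. (See also Lawphongpanich and Yin, 2012b. Our comments and citations by number concern the text of the report only.)

This report gives a shorter proof. The theorem cannot be proved exactly as printed, because its conditions admit flows that are not in equilibrium. We therefore keep its hypotheses, prove its true half, and determine what the other half lacks. The idea is to write the excess cost of a path as a sum of nonnegative terms. Necessity, sufficiency, and the missing conditions can all be read from this sum.

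The ingredients are not new. Lemma 3.1 is a form of the theorem of Gallai (1958) on potentials, and we include its proof. Splitting a gap into nonnegative terms is standard in Lagrangian relaxation (see, e.g., Geoffrion, 1974, and Larsson and Patriksson, 2006). The use of one potential for each linear piece comes from Theorem 5.3 of LY, where it yields sufficient conditions only. To our knowledge, the counterexamples and the amended equivalence have not appeared before, and the theorem has no earlier proof other than the argument of its authors.

Chapter 2 sets up the model, and Chapter 3 contains the theorem and its proof. Chapter 4 gives the counterexamples, and Chapter 5 concludes. The Appendix proves the hardness result.

## CHAPTER 2: PRICING FUNCTIONS AND PATH-BASED EQUILIBRIUM CONDITIONS

The model is that of LY. A user who drives a distance $\ell>0$ inside the tolling area pays

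$$T(\ell)=T^{max}(\ell)=\max\{\beta_1+\mu_1\ell,\ \beta_2+\mu_2\ell\},$$

and $T(0)=0$. Here $\mu_1,\mu_2\ge0$ and at least one of $\beta_1,\beta_2$ is nonnegative. Thus, $T^{max}$ is nonnegative and nondecreasing on $[0,\infty)$.

The link set $\Omega$ is partitioned into $\Omega^1$, the tolling area, and $\Omega^2$. At aggregate flow $\boldsymbol v$, link $a=(i,j)$ has travel time $s_a(\boldsymbol v)>0$. Its tolled length $\lambda_a$ is its length $l_a>0$ if $a\in\Omega^1$ and zero otherwise. Paths and cycles are directed and simple. Each origin-destination (OD) pair $k$ has distinct end nodes joined by a path, a demand $d_k$, and an inverse demand function $D_k^{-1}$.

Let $A$ be the node-arc incidence matrix, and let $\boldsymbol E_k$ have entry $1$ at the origin, $-1$ at the destination, and $0$ elsewhere. The set $V^x$ of feasible link flows consists of the nonnegative quadruplets $(\boldsymbol x,\boldsymbol y,\boldsymbol\sigma,\boldsymbol\eta)$ such that, for all $k$,

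$$A\boldsymbol x^k=\sigma_k\boldsymbol E_k,\qquad A\boldsymbol y^k=\eta_k\boldsymbol E_k,\qquad y^k_a=0\quad\forall a\in\Omega^1 .$$

In words, $\boldsymbol x^k$ carries the $\sigma_k$ users who pay and $\boldsymbol y^k$ the $\eta_k$ users who do not. The quadruplet induces $\boldsymbol v=\sum_k(\boldsymbol x^k+\boldsymbol y^k)$ and $d_k=\sigma_k+\eta_k$.

Once the quadruplet is fixed, all conditions below separate by OD pair. We therefore drop $k$, and each condition is understood to hold for every pair, with its own multipliers. Write $o$ and $t$ for the origin and destination, $s_a=s_a(\boldsymbol v)$, and $u=D_k^{-1}(d_k)$. Let $P$ be the set of $o$–$t$ paths and $NP$ the set of those within $\Omega^2$. For $r\in P$, let $\boldsymbol\delta_r$ be its incidence vector, and put

$$s(r)=\sum_{a\in r}s_a,\qquad \ell(r)=\sum_{a\in r}\lambda_a,\qquad p(r)=s(r)+T^{max}(\ell(r)).$$

A path flow $\boldsymbol f$ inducing $(\boldsymbol v,\boldsymbol d)$ is in tolled UE if

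$$s(r)+T(\ell(r))\ge u\quad\forall r\in P,\quad\text{with equality if } f_r>0. \tag{2.1}$$

A *routing* of the quadruplet is a decomposition $\boldsymbol x=\sum_{r\in P}g_r\boldsymbol\delta_r$, $\boldsymbol y=\sum_{r\in NP}h_r\boldsymbol\delta_r$ with $\boldsymbol g,\boldsymbol h\ge0$. It is in tolled UE if

$$p(r)\ge u\quad\forall r\in P,\quad\text{with equality if } g_r>0, \tag{2.2}$$

$$s(r)\ge u\quad\forall r\in NP,\quad\text{with equality if } h_r>0. \tag{2.3}$$

Because $p(r)\ge s(r)$, these conditions imply (2.1) for $\boldsymbol f=\boldsymbol g+\boldsymbol h$. The path flows that LY call compatible with the quadruplet are the routings with $g_r=0$ on $NP$, and for them (2.2)–(2.3) are equivalent to (2.1). Routings are slightly more general: as the definition of $V^x$ permits, a paying user may take a toll-free path, and is then charged $T^{max}(0)$.

A quadruplet is in *weak* tolled UE if some routing is in tolled UE. It is in *strong* tolled UE if it has a routing and every routing is in tolled UE. The distinction matters because LY's argument for necessity starts from one equilibrium path flow, whereas their argument for sufficiency concerns all compatible ones. We treat both notions.

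The only result quoted without proof in Chapter 3 is flow decomposition (Ahuja et al., 1993, Theorem 3.5). It states that a nonnegative $\boldsymbol z$ with $A\boldsymbol z=\sigma\boldsymbol E$, $\sigma\ge0$, is a nonnegative combination of $o$–$t$ paths and cycles, in which the path weights sum to $\sigma$.

## CHAPTER 3: LINK-BASED USER EQUILIBRIUM CONDITIONS

Section 3.1 restates the duality assumption in terms of paths and proves the lemma on potentials. Section 3.2 proves the theorem, and Section 3.3 specializes it to two-part pricing.

### 3.1. The Dual Problem and Node Potentials

The path-generation problem of LY is

$$SUB1:\quad\min\Big\{\sum_a s_az_a+w:\ A\boldsymbol z=\boldsymbol E,\ \ \boldsymbol z\text{ binary},\ \ \beta_m+\mu_m\sum_a\lambda_az_a\le w,\ m=1,2\Big\}.$$

Every feasible $\boldsymbol z$ contains a path, and discarding its other links cannot raise the cost. Hence, the optimal value is $\min_{r\in P}p(r)$.

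For $\alpha$ in the triangle $\Delta=\{\alpha\ge0:\alpha_1+\alpha_2\le1\}$, put

$$\beta_\alpha=\alpha_1\beta_1+\alpha_2\beta_2,\qquad \mu_\alpha=\alpha_1\mu_1+\alpha_2\mu_2,\qquad T_\alpha(\ell)=\beta_\alpha+\mu_\alpha\ell,$$

and let $p_\alpha(r)=s(r)+T_\alpha(\ell(r))$. Since $T^{max}\ge0$, we have $T_\alpha\le T^{max}$ and so $p_\alpha\le p$. The dual problem of LY maximizes $\beta_\alpha+\min\{\sum_a(s_a+\mu_\alpha\lambda_a)z_a: A\boldsymbol z=\boldsymbol E,\ \boldsymbol z\ge0\}$ over $\Delta$. By flow decomposition, it reads

$$D2:\quad\max_{\alpha\in\Delta}\ \min_{r\in P}\ p_\alpha(r),$$

and the maximum is attained by compactness. The Lagrangian dual of $SUB1$ is the same problem restricted to $\alpha_1+\alpha_2=1$, because $w$ is free. Therefore, if $SUB1$ has no duality gap, then

$$\min_{r\in P}p_\alpha(r)=\min_{r\in P}p(r)\quad\text{for every }\alpha\text{ that solves }D2. \tag{3.1}$$

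**Lemma 3.1:** Let $B\subseteq\Omega$ have link costs $b_a$ under which no cycle in $B$ has negative cost, and let $\theta$ be a real number. Every $o$–$t$ path in $B$ costs at least $\theta$ if and only if there is a node vector $\boldsymbol\pi$ such that

$$\pi_i-\pi_j\le b_{ij}\quad\forall(i,j)\in B,\qquad\pi_o-\pi_t\ge\theta .$$

**Proof:** Given $\boldsymbol\pi$, sum the link inequalities along the path. Conversely, add to $B$ a link $(t,o)$ of cost $-\theta$. This creates no negative cycle. So there is a least cost $\pi_i$ among the walks that start at $i$, the empty walk included. Then $\pi_i\le b_{ij}+\pi_j$ on every link, and on the new link this reads $\pi_o-\pi_t\ge\theta$. □

### 3.2. Link-based Equilibrium Conditions: General Case

For $\alpha\in\Delta$ and node vectors $\boldsymbol\rho$ and $\boldsymbol\gamma$, define the reduced costs

$$c_{ij}=s_{ij}+\mu_\alpha\lambda_{ij}-(\rho_i-\rho_j),\qquad e_{ij}=s_{ij}-(\gamma_i-\gamma_j).$$

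In this notation, conditions (5.1)–(5.9) of LY are the following:

$$c_a\ge0\quad\forall a\in\Omega,\quad\text{with equality if }x_a>0, \tag{3.2}$$

$$\beta_\alpha+\rho_o-\rho_t=u\quad\text{if }\boldsymbol x\ne0, \tag{3.3}$$

$$e_a\ge0\quad\forall a\in\Omega^2,\quad\text{with equality if }y_a>0, \tag{3.4}$$

$$\gamma_o-\gamma_t=u\quad\text{if }\boldsymbol y\ne0, \tag{3.5}$$

$$\alpha\text{ solves }D2. \tag{3.6}$$

Theorem 5.2 of LY asserts that, without a duality gap, tolled UE is equivalent to the solvability of (3.2)–(3.6). We add two conditions, the second of which involves node vectors $\boldsymbol\psi^1$ and $\boldsymbol\psi^2$:

$$\beta_\alpha+\rho_o-\rho_t\ge u\quad\text{and}\quad\gamma_o-\gamma_t\ge u, \tag{3.7}$$

$$s_{ij}+\mu_m\lambda_{ij}\le\psi^m_i-\psi^m_j\ \text{ if }x_{ij}>0,\quad\text{and}\quad\beta_m+\psi^m_o-\psi^m_t\le u,\qquad m=1,2. \tag{3.8}$$

In words, (3.7) ensures that no available path costs less than $u$, even when $\boldsymbol x$ or $\boldsymbol y$ is zero. Condition (3.8) ensures that no path carried by $\boldsymbol x$ costs more.

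**Theorem 3.2:** In the model of Chapter 2, let $(\boldsymbol x,\boldsymbol y,\boldsymbol\sigma,\boldsymbol\eta)\in V^x$, and assume that $SUB1$ has no duality gap for any OD pair.

(a) If the quadruplet is in weak tolled UE, then some $\alpha,\boldsymbol\rho,\boldsymbol\gamma$ satisfy (3.2)–(3.7).

(b) If $\alpha,\boldsymbol\rho,\boldsymbol\gamma$ satisfy (3.2)–(3.7), then a routing exists. A routing is then in tolled UE if and only if $T^{max}(\ell(r))=T_\alpha(\ell(r))$ whenever $g_r>0$.

(c) The quadruplet is in strong tolled UE if and only if some $\alpha,\boldsymbol\rho,\boldsymbol\gamma,\boldsymbol\psi^1,\boldsymbol\psi^2$ satisfy (3.2)–(3.8).

**Proof:** Potentials telescope along a path, so

$$p(r)-u=\big[T^{max}(\ell(r))-T_\alpha(\ell(r))\big]+\sum_{a\in r}c_a+\big[\beta_\alpha+\rho_o-\rho_t-u\big],\quad r\in P, \tag{3.9}$$

$$s(r)-u=\sum_{a\in r}e_a+\big[\gamma_o-\gamma_t-u\big],\quad r\in NP. \tag{3.10}$$

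When $\boldsymbol c\ge0$, $\boldsymbol e\ge0$, and (3.7) holds, every term on the right is nonnegative.

(a) Take an equilibrium routing and any $\alpha$ that solves $D2$. By (2.2) and (3.1), $p_\alpha(r)\ge u$ on $P$. By (2.3), $s(r)\ge u$ on $NP$. Apply Lemma 3.1 with $(B,b,\theta)=(\Omega,\ s+\mu_\alpha\lambda,\ u-\beta_\alpha)$ and with $(\Omega^2,\ s,\ u)$. This gives $\boldsymbol\rho$ and $\boldsymbol\gamma$ with $\boldsymbol c\ge0$, $\boldsymbol e\ge0$, and (3.7). The left side of (3.9) is zero when $g_r>0$, and that of (3.10) is zero when $h_r>0$, so all terms on the right vanish on these paths. Every link with $x_a>0$ or $y_a>0$ lies on such a path of the corresponding kind. This yields the equalities in (3.2)–(3.5).

(b) The inequalities in (2.2) and (2.3) follow from (3.9) and (3.10). Let $X=\{a:x_a>0\}$ and $Y=\{a:y_a>0\}$. Around any cycle, reduced costs have a positive sum, because the potentials cancel and $s_a>0$. Since $\boldsymbol c$ vanishes on $X$ and $\boldsymbol e$ on $Y$, neither set contains a cycle, and flow decomposition gives a routing. For a path in $Y$, the right side of (3.10) is zero. For a path in $X$, the right side of (3.9) reduces to its first bracket. The claim follows.

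(c) In view of (a), both sides imply that (3.2)–(3.7) are solvable, so assume this. Every path $r$ in $X$ has $g_r>0$ in some routing: subtract $\varepsilon\boldsymbol\delta_r$ from $\boldsymbol x$ for a small $\varepsilon>0$ and decompose the rest. By the proof of (b), all routings are therefore in tolled UE if and only if $p(r)\le u$ for every path $r$ in $X$, i.e.,

$$\beta_m+s(r)+\mu_m\ell(r)\le u\quad\text{for every path }r\text{ in }X\text{ and }m=1,2 .$$

As $X$ has no cycle, Lemma 3.1 applies with $(B,b,\theta)=(X,\ -s-\mu_m\lambda,\ \beta_m-u)$. With $\boldsymbol\psi^m=-\boldsymbol\pi$, it turns the last display into (3.8). □

Part (a) contains the "only if" half of LY's theorem. Part (c) gives the conclusion of the "if" half, namely that every compatible path flow is in tolled UE. The necessity of (3.8) refers to all routings as defined in Chapter 2.

Part (b) and the sufficiency in (c) use neither the duality assumption nor (3.6), only $\alpha\in\Delta$. For necessity, the assumption cannot simply be dropped. When $\boldsymbol x\ne0$, conditions (3.2)–(3.8) force $\min_rp_\alpha(r)=u=\min_rp(r)$, so that $D2$ and $SUB1$ have the same value.

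### 3.3. Link-based Equilibrium Conditions: Two-part Pricing

With one linear piece, (3.8) is unnecessary. The result below is Theorem 5.5 of LY with (3.7) added.

**Corollary 3.3:** Let $\beta_2=\mu_2=0$ and $\beta_1,\mu_1\ge0$. Then weak and strong tolled UE coincide. They hold if and only if some $\boldsymbol\rho,\boldsymbol\gamma$ satisfy (3.2)–(3.5) and (3.7) with $\alpha=(1,0)$.

**Proof:** For this $\alpha$, $T_\alpha=T^{max}$. Hence, $\alpha$ solves $D2$, there is no duality gap, and every routing meets the condition in Theorem 3.2(b). The proof of part (a) allows any solution of $D2$. So weak UE implies the stated conditions, and by (b) these imply strong UE. □

## CHAPTER 4: NUMERICAL EXAMPLES

Two examples show that the printed conditions are not sufficient and that neither addition can be omitted. Both use one OD pair joined by the four links in Table 4.1, with constant travel times. (The links can be subdivided if parallel links are not allowed.) Let $D^{-1}(d)=\max\{9-d,0\}$ and $T^{max}(\ell)=\max\{4,2\ell\}$, a three-part tariff.

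For $\alpha=(\tfrac12,\tfrac12)$, we have $T_\alpha(\ell)=2+\ell$. The columns $p$ and $p_\alpha$ both have minimum 6, so this $\alpha$ solves $D2$ and there is no duality gap.

Table 4.1: A network with no duality gap

| Link | Set | $\lambda_a$ | $s_a$ | Time plus toll | $p$ | $p_\alpha$ |
|---|---|---|---|---|---|---|
| 1 | $\Omega^1$ | 1 | 3 | 7 | 7 | 6 |
| 2 | $\Omega^1$ | 2 | 2 | 6 | 6 | 6 |
| 3 | $\Omega^1$ | 3 | 1 | 7 | 7 | 6 |
| 4 | $\Omega^2$ | 0 | 6 | 6 | 10 | 8 |

First, take the zero flow. It satisfies (3.2)–(3.6) with $\boldsymbol\rho=\boldsymbol\gamma=0$, and it satisfies (3.8) with $\psi^m_o=0$ and $\psi^m_t=4$. It is not in tolled UE, because link 4 costs 6 while $u=9$. The argument in LY applies their (5.5) and (5.8) to unused paths, although these conditions are imposed only when $\boldsymbol x\ne0$ and $\boldsymbol y\ne0$, respectively. The zero flow contradicts their Theorems 5.3 and 5.5 in the same way.

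Second, take $x_1=x_3=y_4=1$ and all other link flows zero, so that $d=3$ and $u=6$. Let $\rho_o=4$, $\gamma_o=6$, and $\rho_t=\gamma_t=0$. Then $\boldsymbol c=(0,0,0,2)$, $e_4=0$, and $\beta_\alpha+\rho_o-\rho_t=\gamma_o-\gamma_t=6$. Thus, (3.2)–(3.7) all hold.

However, only one path flow induces these link flows, and in it the users of links 1 and 3 incur a cost of 7 while a cost of 6 is available. The flow is therefore not in tolled UE in either sense. Just before their (5.12), LY take a minimizer of $p_\alpha$ to be a minimizer of $p$. This is the converse of their Lemma 5.1, and it fails for links 1 and 3.

## CHAPTER 5: CONCLUSIONS

For the tolls of Chapter 2 and without a duality gap, the excess cost of a path consists of a toll linearization error, reduced costs, and a slack in the demand condition. Equilibrium requires all three to vanish on the paths in use. This observation proves the necessity of the conditions of LY in a few lines. It also shows why they are not sufficient: they omit the linearization error, and they leave the sign of the slack open for a class of users with no flow. Conditions (3.7) and (3.8) supply what is missing and characterize strong tolled UE using link flows alone.

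## APPENDIX

This appendix explains why Theorem 3.2 retains a condition on paths for weak UE. It is not used in the proof of that theorem.

Without a duality gap, strong UE can be tested by linear programming: once (3.6) is replaced by $\alpha\in\Delta$, conditions (3.2)–(3.8) are linear in the multipliers. Unless P = NP, weak UE has no polynomial-time test. The reduction below adapts a construction familiar from path decomposition problems (see, e.g., Correa et al., 2007, and Baier et al., 2010).

**Theorem A.1:** Deciding whether a given quadruplet is in weak tolled UE is NP-hard, even with one OD pair, constant travel times, and no duality gap.

**Proof:** Given positive integers $b_1,\dots,b_n$ with sum $2H$, it is NP-complete to decide whether some of them sum to $H$ (Garey and Johnson, 1979). Put $L=n+H$. Join $o$ to $t$ by a chain of $n$ stages, where stage $i$ has two parallel links with (length, time) equal to $(1,1+b_i)$ and $(1+b_i,1)$. Add a direct link with length and time $L$. Let all links be tolled, $T^{max}(\ell)=\max\{2L,2\ell\}$, and $D^{-1}\equiv3L$. Let $\boldsymbol x$ be one on each chain link and zero on the direct link, and let $\boldsymbol y=0$.

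Every path has $s(r)+\ell(r)=2L$. Hence, for $\alpha=(\tfrac12,\tfrac12)$,

$$p_\alpha(r)=3L,\qquad p(r)=3L+|\ell(r)-L| .$$

The direct link shows that there is no duality gap. A routing is in tolled UE exactly when all the paths it uses have length $L$. If the chain has one such path, its remaining links form another, and sending one unit along each gives an equilibrium routing. Finally, the chain has a path of length $L$ if and only if some of the $b_i$ sum to $H$. □
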